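# On optimal prediction of missing functional data from a single curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single curve $Y=f(X)$ is observed on a grid of mesh $1/N$, outside some missing intervals. The process $X$ is a fractional Brownian motion with known Hurst index $H$, and the link $f$ is continuous, increasing and otherwise unknown. We ask whether the curve alone suffices to match an oracle who knows $f$ and predicts a missing value by its conditional median. When the ranges of the observed fragments overlap, the answer is yes if and only if $H\le 1/2$. In that case a predictor based on the ranks within the curve approaches the oracle at the parametric rate $N^{-1/2}$, with no smoothness of $f$. Its error is asymptotically mixed normal, with a variance given by the local time, and it attains the exact asymptotic minimax risk. The proofs rest on a dimension-free variance bound for Gaussian vectors given their ranks, and on an estimate for the spacings of a sampled fractional Brownian path.

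## 1. Introduction

Functional data are often recorded only in part. A curve $(Y_t)_{t\in[0,1]}$ is seen on a union of disjoint intervals
$$\Delta=[a_1,b_1]\cup\dots\cup[a_q,b_q],\qquad 0=a_1<b_1<\dots<a_q<b_q\le1,$$
in practice at the points of $\Delta_N=\Delta\cap N^{-1}\mathbb Z$, and its other values have to be reconstructed. Most methods for such fragments borrow information from other curves; see [6, 13, 14].

Ilmonen, Shafik, Sottinen, Van Bever and Viitasaari [10] model the curve as an increasing transformation of a Gaussian process with memory. If this link is known, their predictor treats each curve separately. If it is unknown, they estimate it from ranks across many independent curves. For their S&P 500 series they set the nonparametric model aside, because only one curve is available. This cannot be avoided when the link varies freely in time. The links in their simulations do not depend on time, however, and for such links one may ask whether a single curve is enough.

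We study this question in the model
$$Y_t=f(X_t),$$
where $X$ is a standard fractional Brownian motion with known index $H\in(0,1)$, and $f$ is continuous and strictly increasing. The conditional mean of a missing value depends on $f$ above the largest observation, so it is never identified. The natural target is the conditional median $f(\hat X_{t,N})$, where $\hat X_{t,N}=\mathbb E[X_t\mid X_s,\,s\in\Delta_N]$. It is the optimal reconstruction under absolute loss.

The closest earlier results concern $H=1/2$ and smooth $f$. Then $Y$ is a diffusion, and its coefficient $f'\circ f^{-1}$ can be estimated from one path on a fixed interval, with a variance governed by the local time [8, 11]. Those methods use the semimartingale property and the regularity of the coefficient, and neither is available here. Conditioning on ranks to remove an unknown transformation is an old idea [23], whose efficiency has been studied for independent observations [3, 9]. Parametric links are commonly fitted to one realization of a Gaussian process [24], and [2] studies the fixed-domain optimality of linear kriging for non-Gaussian fields. We know of no earlier rate of convergence for an arbitrary link and a single curve on a fixed domain, even for Brownian motion.

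The paper makes three contributions. First, for Gaussian vectors with nonnegative prediction weights, we determine the conditional covariance given the ranks up to a factor of two, in every dimension. Second, for $H\le1/2$, we show that the ranks within one curve recover the latent path and the oracle prediction at rate $N^{-1/2}$, and we identify the limit laws. Third, we show that no other predictor has smaller asymptotic minimax risk, and that for $H>1/2$ no consistent predictor exists.

Section 2 contains the finite-sample result and Section 3 the results on reconstruction. Appendix A lists the facts taken from the literature. The proofs are in Appendix B.

## 2. Prediction laws for Gaussian vectors given their ranks

Let $S$ be a set of $n+1$ times containing $0$. Let $(X_s)_{s\in S}$ be centered Gaussian, with $X_0=0$ and the other coordinates nondegenerate.

**Assumption 2.1.** The density of $(X_s)_{s\ne0}$ is proportional to
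$$\exp\Big(-\frac12\sum_{e=\{s,s'\}\subset S}\kappa_e(x_s-x_{s'})^2\Big),\qquad x_0=0,$$
with all $\kappa_e\ge0$.

Under this assumption, the conditional mean of each $X_s$, $s\neq0$, given the other coordinates is a convex combination of them.

**Example 2.1.** Fractional Brownian motion with $H\le1/2$ satisfies Assumption 2.1 for every $S$. Its covariance is a multiple of the Green function of the symmetric $(1+2H)$-stable process killed at zero. The inverse of a Green matrix has nonpositive off-diagonal entries and nonnegative row sums; see [7] and [18, Chapter 13].

Let $X_{(0)}<\dots<X_{(n)}$ be the ordered values, $D_k=X_{(k)}-X_{(k-1)}$ the spacings, and $\Pi$ the vector of ranks. Define the *scores* and the *expected spacings* by
$$\tilde X_s=\mathbb E[X_s\mid\Pi],\qquad m_k=\mathbb E[D_k\mid\Pi].$$
The vectors $X$ and $f(X)$ have the same ranks, so these quantities can be computed without knowing $f$.

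**Theorem 2.1.** *Under Assumption 2.1, for all $\Pi$-measurable coefficients $c_1,\dots,c_n$,*
$$\frac12\sum_kc_k^2m_k^2\ \le\ \operatorname{Var}\Big(\sum_kc_kD_k\Bigm|\Pi\Big)\ \le\ 2\sum_kc_k^2m_k^2 .$$

**Remark 2.1.** Every linear functional of $X$ has this form. Thus, up to a factor of two in variance, the spacings behave given the ranks like independent exponential variables. Theorem 3.2 shows that the constant $1/2$ cannot be improved.

## 3. A single partially observed curve

From now on $X$ is a fractional Brownian motion, $S=\Delta_N$, and $t\in[0,1]\setminus\Delta$ is fixed. Let $L$ be the local time of $X$ over $\Delta$, so that $\int_\Delta g(X_s)\,ds=\int g(x)L(x)\,dx$. Let $\mathcal O$ be the event that the open ranges
$$\Big(\min_{[a_j,b_j]}X,\ \max_{[a_j,b_j]}X\Big),\qquad j=1,\dots,q,$$
have a connected union. This event can be read from $(Y_s)_{s\in\Delta}$. It has positive probability, and probability one if $q=1$. The overlap is what allows the levels of different fragments to be compared.

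Let $Z$ be a standard normal variable independent of $X$. We write $\xi_N\Rightarrow\sigma Z$ on $\mathcal O$ if, for every bounded continuous $g$,
$$\mathbb E[g(\xi_N)\mid\Pi]\to\mathbb E[g(\sigma Z)\mid X]\quad\text{in probability on }\mathcal O .$$
By Lemma B.3, this implies stable convergence in law on $\mathcal O$ with respect to $\sigma(X_s,\,s\in\Delta)$.

### 3.1. Estimation of the latent curve and of the conditional median

**Theorem 3.1.** *Let $H\le1/2$ and $s\in\Delta$, and let $s_N\in\Delta_N$ be nearest to $s$. Then*
$$\sqrt N\,(X_{s_N}-\tilde X_{s_N})\Rightarrow\sigma Z\ \text{ on }\mathcal O,\qquad \sigma^2=\frac12\Big|\int_0^{X_s}\frac{dx}{L(x)}\Big|<\infty .$$

Write $\hat X_{t,N}=\sum_{s\in\Delta_N}w_N(s)X_s$, where the free weight $w_N(0)$ is chosen so that the weights sum to one. As the grid becomes dense, $\hat X_{t,N}$ converges in $L^2$ to $\hat X_t=\mathbb E[X_t\mid X_s,\,s\in\Delta]$. If $H\le1/2$, the weights are nonnegative by Example 2.1. They then converge weakly to the unique probability measure $w$ on $\Delta$ with $\hat X_t=\int X\,dw$.

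**Definition 3.1.** The *rank predictor* of $Y_t$ is computed as follows.

1. Compute the scores $\tilde X_s$ from the ranks of $(Y_s)_{s\in\Delta_N}$.
2. Find the time $s_N\in\Delta_N$ whose score is nearest to $\sum_sw_N(s)\tilde X_s$.
3. Return the observed value $Y_{s_N}$.

Since $f$ is arbitrary, we measure the error on the latent scale:
$$F_N=f^{-1}(Y_{s_N})-\hat X_{t,N}=\sum_kc_kD_k .$$
Here $c_k$ is the value on the $k$th spacing of
$$c_N(x)=w_N\{s:X_s\le x\}-\mathbf 1\{X_{s_N}\le x\}.\tag{3.1}$$
The coefficients $c_k$ depend only on the ranks, and the law of $F_N$ does not depend on $f$.

**Theorem 3.2.** *Let $H\le1/2$. Then $\sqrt NF_N\Rightarrow\sigma_tZ$ on $\mathcal O$, where, with $0/0=0$,*
$$\sigma_t^2=\frac12\int\frac{\big(w\{s:X_s\le x\}-\mathbf 1\{\hat X_t\le x\}\big)^2}{L(x)}\,dx<\infty .$$
*Moreover, $N\operatorname{Var}(F_N\mid\Pi)$ and $\frac N2\sum_kc_k^2m_k^2$ both converge to $\sigma_t^2$ in probability on $\mathcal O$.*

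**Remark 3.1.** On $\mathcal O$, the rank predictor is therefore a conditional quantile of $Y_t$ of level $\frac12+O_P(N^{-1/2})$, uniformly over all links. If $f$ is continuously differentiable, then $\sqrt N(Y_{s_N}-f(\hat X_{t,N}))$ has the limit $f'(\hat X_t)\sigma_tZ$.

**Example 3.1.** Let $H=1/2$, $\Delta=[0,a]\cup[b,1]$ and $t=(1-\theta)a+\theta b$. Then $w=(1-\theta)\delta_a+\theta\delta_b$, and
$$\sigma_t^2=\frac{(1-\theta)^2}2\Big|\int_{X_a}^{\hat X_t}\frac{dx}{L(x)}\Big|+\frac{\theta^2}2\Big|\int_{\hat X_t}^{X_b}\frac{dx}{L(x)}\Big| .$$

### 3.2. On optimality and the role of memory

The next bound applies to all predictors, whether or not they are based on ranks.

**Theorem 3.3.** *Let $H\le1/2$. Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Then*
$$\lim_{N\to\infty}\ \inf_{\hat Y}\ \sup_f\ \mathbb E\Big[\ell\big(\sqrt N(f^{-1}(\hat Y)-\hat X_{t,N})\big);\mathcal O\Big]=\mathbb E\big[\ell(\sigma_tZ);\mathcal O\big].$$
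*The infimum is over Borel functions of $(Y_s)_{s\in\Delta_N}$ and the supremum is over increasing homeomorphisms of $\mathbb R$. The rank predictor attains the limit.*

With long memory, the oracle may predict a level that the observed curve never reaches.

**Theorem 3.4.** *Let $H>1/2$. There are two smooth links $f_1,f_2$ and an event $A\subset\mathcal O$ of positive probability on which $f_1(X_s)=f_2(X_s)$ for all $s\in\Delta$, but $f_1(\hat X_t)\ne f_2(\hat X_t)$. Hence no estimator of the conditional median is consistent on $\mathcal O$ under both links.*

**Remark 3.2.** We do not treat unknown $H$. For $H>1/2$, we also do not determine what can be achieved on the event that $\hat X_t$ stays within the observed range.

## Appendix A. Preliminaries on Gaussian and log-concave analysis

We use Slepian's inequality, Anderson's inequality, Gaussian concentration and the description of the support of a Gaussian measure; see [17].

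The Cameron–Martin space of $X$ contains each $h$ with $h(0)=0$ and compactly supported $h'\in L^2$ for which
$$\|h\|^2=C_H\int|\omega|^{2H-1}|\widehat{h'}(\omega)|^2d\omega$$
is finite. The smooth functions of this kind are dense in it. For any centered Gaussian process $U$, the Cameron–Martin formula and Hölder's inequality give
$$\mathbb P(U+h\in A)\le\mathbb P(U\in A)^{1-\varepsilon}e^{\|h\|^2/(2\varepsilon)},\qquad0<\varepsilon<1.\tag{A.1}$$

Fractional Brownian motion has a continuous local time [1]. Its moving average representation gives
$$\operatorname{Var}(X_s\mid X_v,\,v\le s')\ge C^{-1}(s-s')^{2H},\qquad 0\le s'<s.\tag{A.2}$$
The stationary process $U_v=e^{Hv}X_{e^{-v}}$ has a positive, exponentially decaying covariance $r$. Molchan's theorem [19], in the stationary form of [16], states that
$$\mathbb P(U\ge0\text{ on }[0,T])=e^{-(1-H)T+o(T)}.\tag{A.3}$$
In particular, a fixed time is almost surely not a one-sided local extremum of $X$.

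Let $\xi$ be a random vector with density $e^{-V}$, where $V$ is convex.

- **Brascamp–Lieb [4].** If $V$ is smooth on $\mathbb R^n$ with positive definite Hessian, then $\operatorname{Var}g(\xi)\le\mathbb E\langle(\nabla^2V)^{-1}\nabla g,\nabla g\rangle$.
- **Klartag [12, Theorem 1.1].** If $\xi\in(0,\infty)^n$ and $V(x_1^2,\dots,x_n^2)$ is convex, then every integrable, locally Lipschitz $g$ satisfies
$$\operatorname{Var}g(\xi)\le4\,\mathbb E\sum_k\xi_k^2\,(\partial_kg(\xi))^2.\tag{A.4}$$
- **Carbery–Wright [5].** If $W\ge0$ is a polynomial in $\xi$ of degree at most four, then, with an absolute constant $C$,
$$\mathbb P(\mathbb EW>MW)\le CM^{-1/4}.\tag{A.5}$$

Linear images of $\xi$ are log-concave. A real log-concave variable $\zeta$ satisfies $\mathbb E\zeta^4\le C(\mathbb E\zeta^2)^2$, and $\mathbb E\zeta^2\le2(\mathbb E\zeta)^2$ if $\zeta\ge0$.

## Appendix B. Proofs

### B.1. Proofs related to Section 2

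Condition on $\Pi$. For $e=\{s,s'\}$, write $k\in e$ if the $k$th spacing lies between $X_s$ and $X_{s'}$, and put $D_e=\sum_{k\in e}D_k=|X_s-X_{s'}|$. The conditional density of $D$ on $(0,\infty)^n$ is proportional to $e^{-V}$, where
$$V=\frac12\sum_e\kappa_eD_e^2,\qquad\lambda_k:=\partial_kV=\sum_{e\ni k}\kappa_eD_e .$$
Both (A.4) and (A.5) apply to this law. Since $\kappa_e\ge0$, we have $0<D_k\partial_k\lambda_k\le\lambda_k$.

Integration by parts gives $\mathbb E[(D_k\lambda_k-1)g\mid\Pi]=\mathbb E[D_k\partial_kg\mid\Pi]$. Taking $g=(D_k\lambda_k)^j$ for $j=0,1,2$ yields
$$\mathbb E[D_k\lambda_k\mid\Pi]=1,\qquad\mathbb E[(D_k\lambda_k)^3\mid\Pi]\le15.\tag{B.1}$$
For $\Pi$-measurable $\phi_k$, put $S_\phi=\sum_k\phi_k(D_k\lambda_k-1)$. Then
$$\mathbb E[S_\phi\,g\mid\Pi]=\mathbb E\Big[\sum_k\phi_kD_k\partial_kg\Bigm|\Pi\Big],\qquad\partial_kS_\phi=\sum_{e\ni k}\kappa_e\sum_{l\in e}(\phi_k+\phi_l)D_l.\tag{B.2}$$

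*Proof of Theorem 2.1.* All expectations are conditional on $\Pi$. Let $F=\sum_kc_kD_k$.

The vector $(\log D_k)_k$ has potential $V(e^u)-\sum_ku_k$, whose Hessian dominates $\operatorname{diag}(D_k\lambda_k)$. The Brascamp–Lieb inequality gives $\operatorname{Var}F\le\sum_kc_k^2\,\mathbb E[D_k/\lambda_k]$. Integrating by parts,
$$2m_k^2\ge\mathbb ED_k^2=\mathbb E\,\partial_k(D_k^2/\lambda_k)\ge\mathbb E[D_k/\lambda_k].$$
This proves the upper bound.

By Cauchy–Schwarz, $(\sum_{k\in e}\phi_kD_k)^2\le D_e\sum_{k\in e}\phi_k^2D_k$. With (B.1) and (B.2), this gives
$$\mathbb ES_\phi^2=\sum_k\phi_k^2+\mathbb E\sum_e\kappa_e\Big(\sum_{k\in e}\phi_kD_k\Big)^2\le2\sum_k\phi_k^2 .$$
Also $\operatorname{Cov}(F,S_\phi)=\sum_k\phi_kc_km_k$. Taking $\phi_k=c_km_k$ and applying Cauchy–Schwarz proves the lower bound. ∎

### B.2. Spacings of a sampled path

Large spacings occur at levels that the path crosses only a few times. Near such a crossing, the path resembles a point of increase at most scales. We bound the probability of this by a product of two persistence probabilities, as Peres [22] does for random walks. We first need a version of (A.3) that tolerates sampling and missing scales.

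**Lemma B.1.** *For each $\varepsilon>0$ there are $B,\eta,C>0$ with the following property. Let $J\subset[0,T]$ be a union of blocks $[iB,(i+1)B]$. The probability that every point of $J$ lies within $\eta$ of a point where $U\ge-\eta$ is at most $Ce^{-(1-H)|J|+\varepsilon T}$.*

*Proof.* It suffices to obtain a fixed multiple of $\varepsilon$ in the exponent, and to treat $T\ge B$. By (A.3), choose $B\ge1/\varepsilon$ with $\mathbb P(U\ge0\text{ on }[0,B])\ge e^{-(1-H+\varepsilon)B}$.

A constant multiple of $\int_0^Tr(\cdot-v)\,dv$ is at least $1$ on $[0,T]$ and has squared Cameron–Martin norm at most $CT$. By (A.1) and (A.3), there is $a>0$ such that
$$\mathbb P(U\ge-a\text{ on }[0,T])\le Ce^{-(1-H-2\varepsilon)T}.$$
Let $J'$ be any union of blocks. Since $r\ge0$, Slepian's inequality bounds the left side from below by $\mathbb P(U\ge-a\text{ on }J')\,e^{-(1-H+\varepsilon)(T+B-|J'|)}$. Hence
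$$\mathbb P(U\ge-a\text{ on }J')\le Ce^{-(1-H)|J'|+3\varepsilon T}.\tag{B.3}$$

Let $O_i$ be the supremum of $|U_v-U_{v'}|$ over $v$ in the $i$th block and $|v-v'|\le\eta$. The variable $(\sum_iO_i^2)^{1/2}$ has mean $o(1)\sqrt T$ as $\eta\to0$. It is a supremum of centered Gaussian variables with variances at most
$$C\sum_{k\in\mathbb Z}\min(\eta^{2H},e^{-|k|/C})=o(1).$$
Take $\eta\le a/2$ small. By Gaussian concentration, the blocks with $O_i>a/2$ have total length at most $\varepsilon T$, except with probability $e^{-T}$.

Outside this exception, the event of the lemma forces $U\ge-a$ on some $J'$ with $|J'|\ge|J|-\varepsilon T$. Sum (B.3) over the at most $2^{T/B}\le e^{\varepsilon T}$ choices of $J'$. ∎

For an integer $n\ge1$, let $G_n^0(x)$ be the length of the spacing of $(X_{i/n})_{0\le i\le n}$ that contains $x$. Put
$$\Gamma_n(\gamma)=\Big|\int_0^{X_1}(nG^0_n(x))^{1+\gamma}dx\Big| .$$

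**Proposition B.1.** *Let $H<1/2$ and $0<p<1$. Then $\sup_n\mathbb E\,\Gamma_n(\gamma)^p<\infty$ for all sufficiently small $\gamma\ge0$.*

*Proof.* By symmetry we consider $X_1>0$. For $u\ge1$, call a level *empty* if no sample value lies within $u/n$ of it. Let $\Lambda_u$ be the measure of the empty levels in $(0,X_1)$. Since
$$\Gamma_n(\gamma)\le C\Big(X_1+\sum_{u=1,2,4,\dots}u^{1+\gamma}\Lambda_u\Big),$$
it suffices to find $\gamma_0>0$ such that, uniformly in $n$,
$$\mathbb E\Lambda_u^p\le Cu^{-p(1+\gamma_0)}.\tag{B.4}$$

**Step 1 (setup).** Fix a small $\varepsilon>0$ and take $B,\eta$ from Lemma B.1. Then take a large integer $K$, and put $\beta=\varepsilon\log2/\log K$. By monotonicity it suffices to treat
$$u=\delta^{-(1-H+\varepsilon)},\qquad\delta=K^{-g},$$
for large integers $g$. Call a quantity *negligible* if it is $O(\delta^j)$ for every $j$, uniformly in $n$ and in the level.If $n<\delta^{-1-\varepsilon}$, an empty level in $(0,X_1)$ requires an increment of the sample larger than $\delta^{-\varepsilon H}n^{-H}$. This has negligible probability. We therefore assume $n\ge\delta^{-1-\varepsilon}$, so that $u/n\le\delta^H$.

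Let $h$ be compactly supported and piecewise linear on $\delta\mathbb Z$, with $h(0)=0$. By Hölder's inequality in frequency,
$$\|h\|^2\le C\|h\|_2^{1-2H}\|h'\|_2^{1+2H}\le C\delta^{-2H}\sum_ih(i\delta)^2 .$$
Let $\xi$ be piecewise linear, with $\xi_0=0$ and independent $N(0,\varsigma^2\delta^{2H})$ values at $\delta,2\delta,\dots,1$. For a small constant $\varsigma>0$, the last display shows that the covariance of $X$ dominates that of $\xi$. We may thus write $X=X'+\xi$ on $[0,1]$, with independent Gaussian terms. Except with negligible probability,
$$\sup|\xi|\le\delta^{H-\varepsilon},\quad\sup_{|s-s'|\le\delta}|X_s-X_{s'}|\le\delta^{H-\varepsilon},\quad\sup_{|s-s'|\le\delta^{1+\beta/8}}|X'_s-X'_{s'}|\le\delta^H.\tag{B.5}$$

Given a level $x$, label an interior point $s\in\delta\mathbb Z\cap(0,1)$ by $+$ if $X'_s\ge x$, and by $-$ otherwise. Label $0$ by $-$ and $1$ by $+$. A $K$-adic interval of length at least $\delta$ is an *up-cell* if its left end is labelled $-$ and its right end $+$. Call $x$ *rich* if there are at least $2^{\varepsilon g}=\delta^{-\beta}$ up-cells of length $\delta$.

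**Step 2 (rich levels are not empty).** For a cell $I$ of length $\delta$, other than the first and the last, let $\nu_I$ count the times $i/n\in I$ with $|X_{i/n}-x|\le u/n$. Put $\mu=u\delta^{1-H}\ge1$. Conditioning successively and using (A.2) gives $\mathbb E\nu_I^j\le C_j\mu^j$ for every $j$. By the inequalities of Jensen and Markov, except with negligible probability,
$$\mathbb E[\nu_I^2\mid X']\le\mu^2\delta^{-\beta/4}\quad\text{for all such }I.$$

If $I$ is an up-cell, then $X'$ hits $x$ in $I$. The last bound in (B.5) gives at least $C^{-1}n\delta^{1+\beta/8}$ sample times in $I$ with $|X'-x|\le\delta^H$. At each of them $\xi$ has standard deviation comparable to $\delta^H$. Thus $\mathbb E[\nu_I\mid X']\ge C^{-1}\mu\delta^{\beta/8}$, and the second moment inequality gives
$$\mathbb P(\nu_I>0\mid X')\ge C^{-1}\delta^{\beta/2}.$$

Distinct up-cells of length $\delta$ have no common endpoint, so their counts are independent given $X'$. The probability that $x$ is both rich and empty is therefore negligible. Integrating in $x$, with Cauchy–Schwarz and the tail of $X_1$, shows that rich levels contribute negligibly to $\mathbb E\Lambda_u$.

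**Step 3 (the other levels produce exceptional times).** Suppose that (B.5) holds and that $x\in(0,X_1)$ is not rich. Descend from $[0,1]$ in $g$ stages. At each stage the current up-cell has at least one up-cell among its $K$ children. Choose one that contains the fewest up-cells of length $\delta$.

Call a stage *clean* if exactly one child is an up-cell. Its $K+1$ division points then carry the labels $-\cdots-+\cdots+$. Every other stage reduces the number of remaining up-cells of length $\delta$ by at least half. So at least $(1-\varepsilon)g$ stages are clean.

The descent ends at an up-cell $[z,z+\delta]$, and (B.5) gives $|X_z-x|\le2\delta^{H-\varepsilon}$. At every division point $s$ of a clean stage,
$$X_s-X_z\ge-3\delta^{H-\varepsilon}\ \text{ if }s>z,\qquad X_z-X_s\ge-3\delta^{H-\varepsilon}\ \text{ if }s<z.\tag{B.6}$$
Call $z\in\delta\mathbb Z\cap[0,1)$ *exceptional* if (B.6) holds for at least $(1-\varepsilon)g$ stages of the descent to $[z,z+\delta]$. This definition does not involve $x$. If $\mathcal N$ is the number of exceptional times, the levels in $(0,X_1)$ that are not rich have measure at most $4\mathcal N\delta^{H-\varepsilon}$.

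**Step 4 (counting exceptional times).** Fix $z=\sum_{j=1}^gi_jK^{-j}$, with digits $0\le i_j<K$, and fix the set of stages. Increments over disjoint intervals are negatively correlated. By Slepian's inequality, the probability of (B.6) is at most the product of the probabilities of its two halves.

For the right half, use the copy $U_v=e^{Hv}(X_{z+e^{-v}}-X_z)$ of $U$, and put $T=\log(1/\delta)$. In the variable $v$, the division points of stage $j$ are $\eta$-dense in the range
$$\eta^{-1}K^{-j}\le e^{-v}\le(K-1-i_j)K^{-j}.$$
These ranges are disjoint, and the $j$th has length at least $\log(K-i_j)-\log(2/\eta)$. At division points with $v\le(1-2\varepsilon/H)T$, (B.6) gives $U_v\ge-\eta$ when $g$ is large.

Discard the omitted stages, the larger values of $v$, and at most $2g$ incomplete blocks. If $K$ is large enough, the remaining blocks have total length at least $\sum_j\log(K-i_j)-C_H\varepsilon T$. Here and below $C_H$ depends only on $H$. Lemma B.1 bounds the probability of the right half by
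$$C\delta^{-C_H\varepsilon}\prod_j(K-i_j)^{H-1}.$$
The left half has the same bound with $1+i_j$ in place of $K-i_j$.

There are at most $2^g$ sets of stages, and $\sum_{i=0}^{K-1}((1+i)(K-i))^{H-1}\le C_HK^{2H-1}$. For large $K$ it follows that
$$\mathbb E\mathcal N\le C\delta^{1-2H-C_H\varepsilon}.$$
Since $\mathcal N$ is an integer, $\mathcal N^p\le\mathcal N$. Steps 2 and 3 now give
$$\mathbb E\Lambda_u^p\le C\delta^{1-2H+pH-C_H\varepsilon}=C\delta^{p(1-H)+(1-p)(1-2H)-C_H\varepsilon}.$$
As $(1-p)(1-2H)>0$, this proves (B.4) when $\varepsilon$ is small. ∎

We return to the sample on $\Delta_N$. Let $G_N(x)$ be the length of its spacing containing $x$, with $G_N=0$ outside the sample range. Put
$$\overline X=\max_\Delta X,\qquad\underline X=\min_\Delta X,\qquad J_y=[\underline X+y,\overline X-y].$$

**Proposition B.2.** *Let $H\le1/2$, and let $w_N$ be either the prediction weights or $\delta_0$.*

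*(i) There is $\gamma>0$ such that, for every $y>0$, $\int_{J_y}(NG_N)^{1+\gamma}dx=O_P(1)$ on $\mathcal O$.*

*(ii) For every $\varepsilon>0$,*
$$\lim_{y\to0}\limsup_{N\to\infty}\ \mathbb P\Big(\int_{\overline X-y}^\infty NG_N(x)\,w_N\{s:X_s>x\}^2dx>\varepsilon\Big)=0 .$$
*The analogous statement holds at $\underline X$.*

*Proof for $H<1/2$.* Bisect the sample times of each fragment repeatedly, as evenly as possible, leaving single steps intact. Until only single steps remain, generation $j$ has at most $q2^j$ pieces, with lengths comparable to $2^{-j}$. Adding sample points can only shorten spacings. By scaling, each piece $I=[s,s']$ therefore satisfies
$$\Big|\int_{X_s}^{X_{s'}}(NG_N)^{1+\gamma}dx\Big|\le|I|^{H+(H-1)(1+\gamma)}\,\Gamma_I(\gamma),\tag{B.7}$$
where $\Gamma_I(\gamma)$ has the law of $\Gamma_{N|I|}(\gamma)$. On $\mathcal O$ there is a finite random $j$ such that, for all large $N$, these intervals of levels from generation $j$ cover $J_y$. Proposition B.1 gives (i).

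For (ii), fix a small $\alpha>0$. Let $\Delta^\rho$ consist of the points of $\Delta$ at distance at least $\rho$ from its boundary. We claim that
$$\mathbb P(X_s>\overline X-y)\le C_\rho\,y^{(1-\alpha)/H},\qquad s\in\Delta^\rho.\tag{B.8}$$
Move $s$ to the origin and put $\tau=y^{1/H}$, which we may assume is below $\rho/4$. Let $A$ be the set of paths whose maximum over $[-\tau,\tau]$ strictly exceeds all their values on $\{\tau\le|v|\le\rho\}$. Its translates by the multiples of $2\tau$ in $[0,\rho/2]$ are disjoint and equally likely. Hence $\mathbb P(X\in A)\le C\tau/\rho$. The event in (B.8) implies $X+h\in A$ for $h(v)=-y\min(|v|/\tau,1)$, and $\|h\|$ does not depend on $y$. So (A.1) proves (B.8).

Let $M_j$ be the largest value at an endpoint of generation $j$, and put $y_j=j2^{-jH}$. Take $\rho$ small and then $j_0$ large. With probability as close to one as we like, uniformly in $N$, the following hold for all generations $j\ge j_0$:

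- $M_j>\overline X-y_j$, by the modulus of continuity;
- $\{s\in\Delta:X_s>\overline X-y_j\}\subset\Delta^\rho$, because the maximum is not attained on the boundary;
- this set has $w_N$-mass at most $2^{-j(1-3\alpha)}$, by (B.8) and Markov's inequality;
- $\Gamma_I(0)\le2^{j(1+\alpha)/(1-\alpha)}$ for every piece of generation $j$, by Proposition B.1 with $p=1-\alpha$.

The levels in $(M_j,M_{j+1})$ lie between the endpoint values of one piece of generation $j+1$. By (B.7), their contribution to the integral in (ii) is at most
$$C\,2^{-2j(1-3\alpha)}\,2^{j(1-2H)}\,2^{j(1+\alpha)/(1-\alpha)}\le C2^{-jH}$$
when $\alpha$ is small. Thus the levels above $M_{j_0}$ contribute at most $C2^{-j_0H}$. The endpoints of generation $j_0$ converge to fixed times as $N\to\infty$. Hence $\overline X-y>M_{j_0}$ with high probability when $y$ is small and $N$ is large. This proves (ii).

*Proof for $H=1/2$.* Now $w_N$ has at most two atoms, and they converge to fixed times. This gives (ii).

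Brownian local time over an interval is continuous, and by Ray's theorem it is positive on the open range [21, Chapter 6]. For (i), with $\gamma=1$, it therefore suffices to show the following for each fragment $[a,b]$ and each $\eta>0$, uniformly in $x$, $N$ and $u\ge1$:
$$\mathbb P\big(L_{[a,b]}(x)\ge\eta,\ \operatorname{dist}(x,X(\Delta_N))>u/N\big)\le C_\eta u^{-3}.\tag{B.9}$$

Suppose $u\le\sqrt N$. Let $\tau_1$ be the first visit to $x$ after $a$, and $\tau_{i+1}$ the first visit after $\tau_i+3u^{-2}$. Count the grid times in $[\tau_i+u^{-2},\tau_i+3u^{-2}]$ with $|X-x|\le u/N$. Given the past at $\tau_i$, this count has mean at least $C^{-1}$ and second moment at most $C$. It is thus positive with probability bounded below.

The local times gained in these successive attempts are independent copies of $\sqrt3|Z|/u$. Except with probability exponentially small in $u$, the event $L_{[a,b]}(x)\ge\eta$ requires $\lfloor\eta u/4\rfloor$ attempts completed before $b$. The left side of (B.9) is therefore at most $C_\eta e^{-u/C_\eta}$.

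For $\sqrt N<u\le N$, use this bound at $\sqrt N$. For $u>N$, the event requires an oscillation larger than $u/N$ within one grid step, which has probability at most $CNe^{-u^2/(CN)}$. This proves (B.9). ∎

### B.3. Proofs related to Section 3

We assume $H\le1/2$ until the proof of Theorem 3.4. For $e=\{s,s'\}$ write $|e|=|s-s'|$, and let $Q$ be the precision matrix of $(X_s)_{s\in\Delta_N\setminus\{0\}}$. Then
$$\sum_e\kappa_e|e|^{2H}=\mathbb E\langle QX,X\rangle=n\le N,\qquad\sum_e\kappa_e|e|^2\le C .$$
The second bound holds because $s\mapsto s$ on $[0,1]$ extends to a Cameron–Martin function. Using $|e|\ge1/N$ for the first estimate below, and separating short from long pairs for the second, we obtain
$$\mathbb E\sum_e\kappa_eD_e\le N^{1+H},\qquad\mathbb E\sum_e\kappa_eD_e^3=o(N).\tag{B.10}$$
Let $\lambda_N(x)$ equal $\lambda_k$ on the $k$th spacing, and zero outside the sample range.

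**Lemma B.2.** *$\lambda_N/N\to L$ in $L^1(\mathbb R)$, in probability.*

*Proof.* Let $\varrho$ be a smooth, even, compactly supported probability density, rescaled to bandwidth $h=N^{-3/4}$. By (B.10),
$$\mathbb E\|\lambda_N-\lambda_N*\varrho\|_1\le Ch\,\mathbb E\sum_e\kappa_eD_e=o(N).$$

Let $\Phi_x$ be the primitive of $\varrho(\cdot-x)$ that vanishes at zero. Then $\lambda_N*\varrho(x)=\langle QX,\Phi_x(X)\rangle$. Gaussian integration by parts gives
$$\mathbb E\Big(\lambda_N*\varrho(x)-\sum_{s\ne0}\varrho(X_s-x)\Big)^2=\mathbb E\sum_e\kappa_e(\Phi_x(X_s)-\Phi_x(X_{s'}))^2+\mathbb E\sum_{s\ne0}\varrho(X_s-x)^2 .$$
The integral of the right side over $x$ is at most $\mathbb E\sum_e\kappa_eD_e+CN/h=o(N^2)$.

Finally, $N^{-1}\sum_{s\neq0}\varrho(X_s-\cdot)\to L$ in $L^2(dx\,d\mathbb P)$. Indeed, the Fourier transforms are bounded and converge pointwise to $\int_\Delta e^{i\theta X_s}ds$. Their expected squared norm on $\{|\theta|>R\}$ is at most
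$$\frac C{Nh}+C\int_0^1\int_{|\theta|>R}e^{-\theta^2v^{2H}/2}\,d\theta\,dv,$$
and the integral tends to zero as $R\to\infty$. All the functions of $x$ involved are supported in one bounded random interval, so convergence in $L^2$ gives convergence in $L^1$. ∎

**Lemma B.3.** *On $\mathcal O$, $\sum_km_k^2\to0$ and $\max_s|\tilde X_s-X_s|\to0$ in probability. For every event $A\subset\mathcal O$ in $\sigma(X_s,\,s\in\Delta)$, there are $\Pi$-measurable events $A_N$ with $\mathbb P(A\triangle A_N)\to0$.*

*Proof.* On $\mathcal O$ we have $\max_kD_k\to0$, and hence $\sum_kD_k^2\to0$. The first claim follows from (A.5).

By Theorem 2.1, $\operatorname{Var}(X_s\mid\Pi)\le2\sum_km_k^2$ for every $s$. Choose, using only $\Pi$, at most $2+\sum_km_k/\varepsilon$ scores that include both extremes and have consecutive gaps at most $\varepsilon+\max_km_k$. Their number is tight, so Chebyshev's inequality gives consistency at all of them simultaneously. Scores and values have the same order, and the uniform convergence follows.

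Let $\mathcal O_N$ be the analogue of $\mathcal O$ for the sample ranges. It is $\Pi$-measurable, and $\mathbf 1_{\mathcal O_N}\to\mathbf 1_{\mathcal O}$. Approximate $A$ and its complement from inside by compact subsets of $C(\Delta)$. On $\mathcal O_N$, decide between them according to which is nearer to the interpolated scores. A diagonal choice gives $A_N$. ∎

*Proof of Theorems 3.1 and 3.2.* In both cases put $F_N=X_{s_N}-\sum_sw_N(s)X_s=\sum_kc_kD_k$, with $c_N$ as in (3.1). For Theorem 3.1 we take $w_N=w=\delta_0$. All limits below are in probability on $\mathcal O$.

By continuity and Lemma B.3, $X_{s_N}\to x_*$, where $x_*=X_s$ or $x_*=\hat X_t$ respectively. No fixed time is an extremum, so $\underline X<x_*<\overline X$ almost surely. We have $|c_N|\le1$, and $c_N$ converges in measure to
$$c(x)=w\{s:X_s\le x\}-\mathbf 1\{x_*\le x\}.$$

**Step 1 (the variance is finite).** By Proposition B.2, $N\sum_kc_k^2D_k^2=\int NG_Nc_N^2\,dx=O_P(1)$. For every Lipschitz $\psi$,
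$$N\sum_kc_k^2D_k^2\ \ge\ 2\sum_kc_kD_k\psi(X_{(k)})-\frac1N\sum_k\psi(X_{(k)})^2\ \to\ 2\int c\psi-\int\psi^2L.\tag{B.11}$$
Taking the supremum over a countable dense family of $\psi$ shows that $\sigma^2:=\frac12\int c^2/L$ is finite on $\mathcal O$.

**Step 2 (approximation by $S_\phi$).** Fix $y>0$. Let $\varphi$ be a random Lipschitz function that vanishes outside $J_y$, is determined by $(X_s)_{s\in\Delta}$, and belongs to a fixed finite family. By Lemma B.3 there are $\Pi$-measurable members $\varphi_N$ of this family with $\mathbb P(\mathcal O,\varphi_N\ne\varphi)\to0$. Put
$$\phi_k=\varphi_N(\tilde X_{(k)}),\qquad b_k=\tfrac12\partial_kS_\phi,\qquad T_N=\sqrt N\,(F_N-\mathbb E[F_N\mid\Pi]).$$
Inequality (A.4) gives
$$\mathbb E\Big[\Big(T_N-\frac{S_\phi}{2\sqrt N}\Big)^2\Bigm|\Pi\Big]\le4\,\mathbb E[W_N\mid\Pi],\qquad W_N=N\sum_kD_k^2\Big(c_k-\frac{b_k}N\Big)^2.\tag{B.12}$$

By (B.2), $|b_k|\le C\lambda_k$. By (B.2), (B.10) and Lemma B.3,
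$$\sum_kD_k|b_k-\phi_k\lambda_k|\le C\sum_e\kappa_eD_e^2\big(D_e+\max_s|\tilde X_s-X_s|\big)=o_P(N).$$
Lemma B.2 then shows that the step function with values $b_k/N$ converges to $\varphi L$ in $L^1$.

Let $\mathcal K$ consist of the spacings that are not contained in $J_y$, together with those where $|b_k|/N>1+\|\varphi L\|_\infty$. The convergence in $L^1$ gives $N^{-1}\sum_{\mathcal K}D_k|b_k|\to0$. Hence, by (B.1),
$$\frac1N\sum_{\mathcal K}D_k^2b_k^2\le\Big(\frac1N\sum_{\mathcal K}D_k|b_k|\Big)^{1/2}\Big(\frac CN\sum_k(D_k\lambda_k)^3\Big)^{1/2}\to0 .$$
On the other spacings $b_k/N$ is bounded. Hölder's inequality and Proposition B.2(i) yield
$$W_N\le2\int_{J_y^c}NG_Nc_N^2\,dx+2\,\|NG_N\|_{L^{1+\gamma}(J_y)}\,\|c-\varphi L\|^2_{L^{2+2/\gamma}(J_y)}+o_P(1).$$

Given $\varepsilon>0$, first choose $y$ small, using Proposition B.2(ii). Then choose $\varphi$ close, in $L^{2+2/\gamma}$, to $(c/L)\mathbf 1_{J_y\cap\{L>\eta\}}$ with $\eta$ small. By Step 1 and separability, a finite family suffices to ensure
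$$\limsup_N\mathbb P(\mathcal O,\,W_N>\varepsilon)\le\varepsilon,\qquad\mathbb P\Big(\mathcal O,\ \Big|\frac12\int\varphi c-\sigma^2\Big|>\varepsilon\Big)\le\varepsilon .$$
Now $W_N$ is a nonnegative polynomial of degree four in $D$, with $\Pi$-measurable coefficients. By (A.5), $\mathbb E[W_N\mid\Pi]\le\sqrt\varepsilon$ on $\mathcal O$, except with asymptotic probability at most $C\varepsilon^{1/8}$.

**Step 3 (the limit law).** Put $v_N=\frac12\sum_k\phi_kc_kD_k$. Then $v_N\to\frac12\int\varphi c$, and $\operatorname{Var}(v_N\mid\Pi)\to0$ by Theorem 2.1 and Lemma B.3. By (B.2),
$$\mathbb E\Big[\frac{S_\phi}{2\sqrt N}e^{i\theta T_N}\Bigm|\Pi\Big]=i\theta\,\mathbb E[v_Ne^{i\theta T_N}\mid\Pi].$$
Together with (B.12), this shows that $\chi_N(\theta)=\mathbb E[e^{i\theta T_N}\mid\Pi]$ satisfies
$$\big|\chi_N'(\theta)+\theta\,\mathbb E[v_N\mid\Pi]\,\chi_N(\theta)\big|\le2\,\mathbb E[W_N\mid\Pi]^{1/2}+|\theta|\operatorname{Var}(v_N\mid\Pi)^{1/2}.$$
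Apply Gronwall's inequality, then let $N\to\infty$ and $\varepsilon\to0$. We obtain $\chi_N(\theta)\to e^{-\theta^2\sigma^2/2}$ locally uniformly. Thus $T_N\Rightarrow\sigma Z$, which proves Theorem 3.1.

**Step 4 (bias and variance of the predictor).** Consider the spacings that have an endpoint whose score is within $N^{-1/4}$ of $\tilde X_{s_N}$. Among them, let $k^*$ maximize $m_k$. This index is $\Pi$-measurable, and its spacing converges to the interior level $x_*$. Proposition B.2(i) gives $N^{1+\gamma}D_{k^*}^{2+\gamma}=O_P(1)$. By (A.5),
$$m_{k^*}=o_P(N^{-1/2}).\tag{B.13}$$
Since $\sum_sw_N(s)\tilde X_s$ is a convex combination of the scores, $|\mathbb E[F_N\mid\Pi]|\le m_{k^*}$. Hence $\sqrt NF_N\Rightarrow\sigma_tZ$.

The conditional law of $T_N$ is log-concave, so its weak convergence implies $N\operatorname{Var}(F_N\mid\Pi)\to\sigma_t^2$. Theorem 2.1 then gives $\frac N2\sum_kc_k^2m_k^2\le\sigma_t^2+o_P(1)$. For the reverse inequality, use (B.11) with $m_k$ and $\tilde X_{(k)}$ in place of $D_k$ and $X_{(k)}$. Its limit is unchanged, by Theorem 2.1 and Lemma B.3. ∎

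*Proof of Theorem 3.3.* Theorem 3.2 gives the upper bound. For the lower bound we may replace $\mathcal O$ by $\mathcal O_N$ at a cost $o(1)$.

**Step 1 (reduction to observed values).** Given $\hat Y$, let $\tau(Y)\in\Delta_N$ be a time whose observation is nearest to $\hat Y$. Take $y$ so small that $\hat X_{t,N}\in J_{2y}$ with high probability. If $f^{-1}(\hat Y)\in J_y$, then
$$|f^{-1}(\hat Y)-X_{\tau(Y)}|\le\sup_{J_y}G_N=o_P(N^{-1/2})$$
on $\mathcal O$, by Proposition B.2(i) applied to $J_{y/2}$. Otherwise the loss of $\hat Y$ is at least $\ell(y\sqrt N)$, which tends to $\sup\ell$. Replacing $\hat Y$ by $Y_{\tau(Y)}$ therefore raises the risk by at most $o(1)$, uniformly in $f$ and $\hat Y$.

**Step 2 (reduction to ranks).** We use Ramsey's theorem to extract an order-invariant rule, as in [20]. Fix $N$ and $\varepsilon>0$. Let $\upsilon_0=0$, and let the other $\upsilon_s$, $s\in\Delta_N$, be independent and uniform on $[-\frac12,\frac12]$.

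For a set $E$ of $n+1$ positive integers and a ranking $\pi$, let $j^{E,\pi}$ be the vector with entries $E$ and ranks $\pi$. Color $E$ by the laws of $\tau(j^{E,\pi}+\upsilon)$ for all $\pi$, rounded to accuracy $\varepsilon$ in total variation. There are finitely many colors. Hence some infinite set of integers has all its $(n+1)$-subsets of the same color.

Write $X_s=h(I_s+u_s)$, with integers $I_s$ and $|u_s|\le\frac12$. The vector $(X_s)_{s\ne0}$ has a density. So for small $h$, the law of $(I,u)$ is within $\varepsilon$ in total variation of that of $(I,\upsilon)$, with $\upsilon$ independent of $I$. For small $h$ and large $M$, the $I_s$ are distinct and bounded by $M$ in absolute value, with probability at least $1-\varepsilon$.

Choose $j_{-M}<\dots<j_M$ in the infinite set, and an increasing homeomorphism $f$ with
$$f(h(i+u))=j_i+u\qquad\text{for }|i|\le M,\ |u|\le\tfrac12-\varepsilon/n .$$
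The law of $(I,\tau(f(X)))$ is then within $C\varepsilon$ of that of $(I,\tau^*)$, where $\tau^*$ depends only on $\Pi$ and independent randomization. Let $h\to0$ and $\varepsilon\to0$, and use the uniform continuity of $\ell$. The maximal risk of $\tau$ is at least the smallest risk of a randomized rank rule. That minimum is attained by a $\Pi$-measurable time $s_N^*$.

**Step 3 (rank rules).** Fix $R>0$. Move in rank from $s_N$ towards $s_N^*$. Stop on reaching $s_N^*$, or just before the score has changed by more than $R/\sqrt N$, and call the resulting time $s_N'$. By Theorem 2.1 and (B.13),
$$N\operatorname{Var}(X_{s_N'}-X_{s_N}\mid\Pi)\le2R\sqrt N\,m_{k^*}\to0 .$$
Thus $\sqrt N(X_{s_N'}-\hat X_{t,N})=\sqrt NF_N+\mu_N+o_P(1)$, where $\mu_N$ is $\Pi$-measurable and $|\mu_N|\le R$. By Theorem 3.2 and Anderson's inequality, the risk of $s_N'$ is at least $\mathbb E[\ell(\sigma_tZ);\mathcal O]-o(1)$.

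If $s_N'\ne s_N^*$, then $|\mu_N|=R-o_P(1)$, and $X_{s_N^*}$ lies beyond $X_{s_N'}$. Apart from an event of vanishing probability, $s_N^*$ can then have the smaller loss only if $\sqrt N|F_N|>R/2$. Letting $N\to\infty$ and then $R\to\infty$ completes the proof. ∎

*Proof of Theorem 3.4.* We first show that $\mathbb P(\mathcal O,\,\hat X_t>\overline X)>0$. Suppose that this probability is zero.

For smooth $h$ with $h(0)=0$, let $w(h)$ be the change in $\hat X_t$ under the Cameron–Martin shift $X\mapsto X+h$. It is linear in $h$ and depends only on $h|_\Delta$. Extend it to all smooth functions by $w(1)=1$.

For $h(0)=0$, the pair $(h|_\Delta,w(h))$ lies in the support of $(X|_\Delta,\hat X_t)$ in $C(\Delta)\times\mathbb R$. Overlap of nonempty open ranges is an open condition. Hence $w(h)\le\max_\Delta h$ for every smooth $h$ whose open ranges on the fragments are nonempty and have a connected union.

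In particular, $w(h)\le0$ if $h\le0$ has a zero on each fragment and is constant on none. Subtracting arbitrarily small bumps removes the last condition. A partition of unity then shows that $w(h)\le0$ for every smooth $h\le0$. So $w$ is a probability measure on $\Delta$. Since smooth functions are dense in the Cameron–Martin space, $\hat X_t=\int X\,dw$.

The orthogonality of $X_t-\hat X_t$ to the observations says that
$$s\mapsto\int|s-v|^{2H}w(dv)-|s-t|^{2H}$$
is constant on $\Delta$. For a measure $\nu$, write $P^\nu(s)=\int|s-v|^{2H-2}\nu(dv)$. Since $H>1/2$, differentiating twice gives $P^w(s)=|s-t|^{2H-2}$ for almost every $s\in\Delta$. By Fatou's lemma, $P^w(s)\le|s-t|^{2H-2}$ for every $s\in\Delta$.

Let $\nu$ be the equilibrium measure of $\Delta$ for this Riesz kernel [15]. Its potential is the probability that the transient symmetric $(2H-1)$-stable process hits $\Delta$. Thus $P^\nu=1$ on $\Delta$ and $P^\nu<1$ elsewhere. We obtain the contradiction
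$$1=\int P^\nu\,dw=\int P^w\,d\nu\le P^\nu(t)<1 .$$

There is therefore a rational $y$ such that $A=\mathcal O\cap\{\overline X<y<\hat X_t\}$ has positive probability. Take $f_1(x)=x$, and a smooth increasing $f_2$ with $f_2(x)=x$ for $x\le y$ and $f_2(x)>x$ for $x>y$. On $A$ the two links give the same data and different conditional medians. ∎
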